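\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\texttt{textGrain}}
\DeclareMathOperator{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
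\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\SetKwInput{KwInput}{Input}
\title{How detectable can an entropy-calibrated watermark be?\\ Minimax rates under random edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased language-model watermark can be detected only if its key removes some sampling entropy, and \tg\ turns this loss into an explicit budget. \citet{bb} report that \tg\ is harder to detect than Gumbel-max, which leaves open what a budget must cost when the watermark can be chosen freely. We answer this question up to constants, for detectors that do not know the next-token distributions and for text in which each token independently survives with probability $\eps$ and is otherwise replaced in place. First, for $\eps\le1-\delta$, the minimax error over all unbiased watermarks with a given budget lies between $\frac12e^{-C_\delta n\Phi}$ and $2e^{-cn\Phi}$. Here $\Phi$ is the value of an explicit fractional knapsack problem built from the sizes of the next-token probabilities. The constants do not depend on the length $n$, the vocabulary or the model, and the lower bound allows arbitrary keys, lookahead and error-correcting codes. Second, the upper bound is attained by a token-by-token sampler with fresh keys and a sum test, both tuned to $\eps$ and to those sizes. Third, the price of a budget depends on the tail of the model. For nearly deterministic text, spending a fraction $\beta$ of the entropy multiplies the worst-case exponent by order $\beta$. For Zipf laws with index in $(1,2)$ on a large vocabulary, a fraction that vanishes with $\eps$ already gives the order of the unconstrained optimum. Finally, a budget can rule out optimality at all edit rates at once. For uniform distributions on a large vocabulary and a budget of at most one nat per token, covering every $\eps\in[\eps_0,1/2]$ costs a factor of order exactly $\log\log(1/\eps_0)$.
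\end{abstract}

\section{Introduction}\label{sec:intro}

A provider that watermarks a large language model with a fixed secret key gives up part of the model's randomness. The Gumbel-max watermark \citep{aaronson} gives up all of it, so that one prompt always receives one answer. Several later designs keep a share of the randomness \citep{synthid,textseal,textseal2}, and \tg\ \citep{textgrain} lets the provider prescribe that share through an entropy budget. \citet{bb} asked what such a budget does to detection once the text has been edited. They report that \tg\ with a fixed number of columns is detectable in a smaller region than Gumbel-max. They also give a toy scheme that loses the same entropy and is detectable at a point where \tg\ is not.

Some of the loss is therefore avoidable, and one would like to know how much. The only bound we know for every watermark with a budget says that the evidence per token is at most the entropy removed (\citealp[Appendix D.2]{textgrain}; \citealp[Proposition 3]{textseal2}). That bound accounts for neither the edits nor the detector's ignorance of the model, and it can be off by a polynomial factor. We determine the minimax trade-off up to constants, for random in-place edits that affect at least a fixed fraction of the text. In this setting:
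\begin{itemize}
\item The budget should be divided among the scales of token probability by solving a knapsack problem. A sum test then detects the watermark at the optimal rate.
\item In the worst case over models, lookahead and coding gain only a constant factor.
\item A watermark with a budget cannot in general be optimal at every edit rate.
\end{itemize}

We now describe the set-up. Let $\cW$ be a vocabulary of size $V\ge2$. At position $t$ the model supplies a next-token probability vector (NTP) $P_t$, and the watermark samples from a vector $Q_t$ that also depends on the key. The watermark is \emph{unbiased} if averaging over the key restores the law of the text. For $\kappa>0$ and $m\in[2,\infty]$ we require
\begin{equation}\label{eq:budget}
\frac1n\sum_{t=1}^n\E\{H(P_t)-H(Q_t)\}\le\kappa,
\qquad Q_t\le mP_t\quad(1\le t\le n).
\end{equation}
The first condition is the entropy budget. The second bounds the \emph{tilt} of the watermark, and is void when $m=\infty$. It holds for every scheme that is unbiased on average over $m$ equally likely columns, and so for \tg. Each token then survives editing with probability $\eps$, and the detector sees the edited text and the key. Three questions arise.
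\begin{itemize}
\item How small can the detection error be, over all watermarks satisfying \eqref{eq:budget} and all tests?
\item Does the optimum need an elaborate encoder or detector?
\item Can the optimum be reached without knowing $\eps$ at generation time?
\end{itemize}

The answers depend on the model through one sequence of numbers. For $j\ge1$ put
\begin{equation}\label{eq:mu}
\mu_j(P)=\sum_{w:\,P_w\le1/2}\min(P_w,2^{-j}).
\end{equation}
Let $M_j$ be the average of $\mu_j(P_t)$ along the text, in the sense of Definition~\ref{def:class}, and let $N_j=2^jM_j$. Roughly, if the key marks each token with probability $2^{-j}$, an unbiased sampler can steer mass $M_j$ onto marked tokens. Doing so costs about $jM_j$ nats and yields information $\eps^2N_jM_j$, until the surviving signal dominates the marked tokens or the tilt bound is reached. Accordingly, define
\begin{gather}
J=J(\eps)=\min\{j\ge1:\ \eps N_j\ge1\text{ or }2^j\ge m\},\label{eq:J}\\
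\Psi_J(\kappa)=\sup\Bigl\{\sum_{j\le J}\theta_jN_jM_j:\ 0\le\theta_j\le1,\ \sum_{j\le J}\theta_j\,jM_j\le\kappa\Bigr\},
\qquad \Phi=\Phi(\eps)=\eps^2\Psi_J(\kappa).\label{eq:Phi}
\end{gather}
This fractional knapsack problem is solved by taking the scales in decreasing order of $N_j/j$.

\begin{infthm}
Suppose that tokens are edited independently and in place, that $\eps$ is bounded away from one, and that the detector knows the model only through $(M_j)$.
\begin{itemize}
\item[(i)] For every unbiased watermark satisfying \eqref{eq:budget} and every test, the worst-case sum of the two errors is at least $\frac12e^{-Cn\Phi}$. It is at least $1-o(1)$ if $n\Phi\to0$.
\item[(ii)] A token-by-token watermark satisfying \eqref{eq:budget} and a sum test, both tuned to $(M_j)$ and $\eps$, make each error at most $e^{-cn\Phi}$.
\end{itemize}
\end{infthm}

\paragraph{Our Contributions.}
\begin{itemize}
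\item \textbf{The price of a budget, for every watermark.} Theorem~\ref{thm:main} is the precise form of the statement above. It holds at every sample size, with constants free of the vocabulary. The encoder in the lower bound may see all future NTPs, and the test may use the whole key. The closest earlier result, due to \citet{lattimore}, treats token-by-token schemes with no budget and no edits, and is tight up to logarithms.

\item \textbf{The separate effects of the budget and of the columns.} \citet{bb} take $\eps\asymp n^{-p}$, $1-\max_wP_{t,w}\asymp n^{-q}$, entropy fraction $\beta\asymp n^{-r}$ and $m\asymp n^s$. With $\eps$ bounded away from one, the best boundary of any watermark in this regime is
\[
2p+2q+r-\min(s,q)=1
\]
(Corollary~\ref{cor:low}). Heavy tails behave differently. For Zipf laws with index in $(1,2)$, a large vocabulary and no tilt bound, a fraction of the entropy that vanishes with $\eps$ gives the full order of the exponent (Corollary~\ref{cor:zipf}). Table~\ref{tab:rates} collects the rates.

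\item \textbf{A sum test is optimal for the right sampler.} Algorithm~\ref{alg:band} takes one pass over the vocabulary for each scale it uses, and solves no transport problem. With a sum test tuned to $(M_j)$ and $\eps$, it attains the order $\Phi$ (Theorem~\ref{thm:sum} and Proposition~\ref{prop:design}).

\item \textbf{The price of an unknown edit rate.} If $J(\eps_0)<\infty$, one watermark serves all $\eps\ge\eps_0$ and loses a factor $O(1+\log J(\eps_0))$ in the exponent. This factor is unavoidable for uniform NTPs on a large vocabulary when $\kappa\le1$ and $m=\infty$ (Theorem~\ref{thm:adapt}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{\small The order of $\Phi$, which is the order of the minimax error exponent when $\eps$ is bounded away from one. The first two rows assume $\Delta\le1/8$. The Zipf rows assume $m=\infty$ and $V\ge3/\eps$, and their constants depend on $a$.}
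\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
Next-token distributions & Order of $\Phi$\\
\midrule
$(1-\Delta,\Delta)$, fixed $m$ & $\eps^2\Delta\min(\Delta,\kappa)$\\[2pt]
$(1-\Delta,\Delta)$, $m=\infty$ & $\eps^2\min\{\Delta,\ \kappa/\log(1/\Delta)\}$\\[2pt]
$(\frac12,\frac12)$ with probability $\tau$, otherwise deterministic & $\eps^2\tau\min(\tau,\kappa)$\\[2pt]
Zipf with index $1<a<2$ & $\min\{\eps\kappa/\log(e/\eps),\ \eps^a\}$\\[2pt]
Zipf with index $a>2$, and $\kappa\le1$ & $\min\{\eps\kappa/\log(e/\eps),\ \eps^2(\kappa/\log(e/\kappa))^{\frac{a-2}{a-1}}\}$\\
\bottomrule
\end{tabular}
\end{table}

A small example shows how the optimal watermark uses its budget.

\begin{example}
Let $P=(1-\Delta,\Delta)$. At a scale with $2^{-j}\ge\Delta$, steering the rare token costs about $j\Delta$ and yields $\eps^22^j\Delta^2$. The gain is exponential in the cost. A small budget is therefore best met by working at the scale $2^{-j}\asymp\Delta$ on a keyed fraction of order $\beta$ of the positions, and leaving the others alone. Take $\eps=1/2$, $\Delta=n^{-1/3}$ and $\beta=n^{-1/2}$. This watermark has $n\Phi\asymp n^{1/6}$, so its errors vanish. By Corollary~\ref{cor:low}, no watermark with the same budget and a fixed number of columns has nontrivial worst-case power.
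\end{example}

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $H$, $I$, $\KL$ and $\chi^2$ for entropy, mutual information, Kullback--Leibler divergence and chi-squared divergence, and $\mathbb H(x)$ for the entropy of $(1-x,x)$. The uniform law on $\cW$ is $u$. We abbreviate $x^t=(x_1,\dots,x_t)$ and $x_{t+1}^n=(x_{t+1},\dots,x_n)$. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $\asymp$ and $\lesssim$, are universal unless a subscript indicates otherwise. We set $\min\emptyset=\infty$. All random variables take values in standard Borel spaces.

\section{Detection boundary for entropy-calibrated watermarks}\label{sec:boundary}
We define the decision problem in \S\ref{sec:prelim}, state the main theorem in \S\ref{sec:main}, and evaluate it in \S\ref{sec:cases}. Proofs are in Appendices~\ref{app:converse}--\ref{app:cases}.

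\subsection{Preliminaries: assumptions on the source, the watermark and the edits}\label{sec:prelim}

\begin{assumption}[Source]\label{ass:source}
A source consists of independent random variables $X=(X_1,\dots,X_n)$, hidden from the detector, and a rule that computes $P_t$ from $(X^t,W^{t-1})$. Without a watermark, $W_t$ is drawn from $P_t$.
\end{assumption}
An autoregressive model with a fixed prompt is the case of constant $X$. Taking $X_t=P_t$ gives independent random NTPs.

\begin{assumption}[Watermark]\label{ass:wm}
A watermark consists of a key $\zeta$ and, for each source, a conditional law of $W^n$ given $(\zeta,X)$. The key is independent of $X$, and its law does not depend on the source. Let $Q_t$ be the law of $W_t$ given $(\zeta,X,W^{t-1})$. The watermark is \emph{admissible} for a source if it leaves the law of $W^n$ given $X$ unchanged and satisfies \eqref{eq:budget}.
\end{assumption}
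For an admissible watermark $\E[Q_t\mid X,W^{t-1}]=P_t$, so the total entropy loss is
\[
H(W^n\mid X)-H(W^n\mid X,\zeta)=\sum_{t=1}^n\E\KL(Q_t\|P_t).
\]
We call $\E[\KL(Q_t\|P_t)\mid X,W^{t-1}]$ the loss at position $t$. The key need not split across positions, and the encoder may choose the whole text at once.

\begin{assumption}[Edits]\label{ass:edit}
The detector receives $\zeta$ and a text $Z^n$. Under $H_0$, $Z^n$ is independent of $\zeta$. Under $H_1$, $Z_t=W_t$ if $\eta_t=1$, and $Z_t=W_t^\circ$ otherwise. The $\eta_t$ are i.i.d.\ Bernoulli variables with mean at least $\eps$, independent of $(X,\zeta,W^n)$. The replacement $W_t^\circ$ is computed from $(X^t,W^{t-1},Z^{t-1})$ and fresh randomness.
\end{assumption}
The replacements may come from a fixed human text, or be fresh draws from $P_t$. For a token-by-token watermark with a fresh key at each position, this is the mixture alternative of \citet{lirobust} and \citet{bb}.

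\begin{definition}[Source class and minimax total error]\label{def:class}
A \emph{profile} is a law $\rho$ on probability vectors that is invariant under permutations of $\cW$ and is not concentrated on point masses. Put $M_j=\E_{P\sim\rho}\,\mu_j(P)$. For a source, let $\bar\mu_{t,j}=\E[\mu_j(P_t)\mid X^{t-1},W^{t-1}]$. The class $\cC_n(\rho)$ consists of the sources for which, almost surely and for all $j\ge1$,
\begin{equation}\label{eq:class}
M_j\le\frac1n\sum_{t=1}^n\bar\mu_{t,j}\le2M_j .
\end{equation}
The minimax total error is
\[
R_n=\inf\Bigl\{\sup_{H_0}\E_0\phi+\sup_{H_1}\E_1(1-\phi)\Bigr\}.
\]
The infimum is over watermarks admissible for every source in $\cC_n(\rho)$ and over tests $\phi(\zeta,Z^n)\in[0,1]$. The second supremum is over these sources and over the edits of Assumption~\ref{ass:edit}.
\end{definition}
Condition \eqref{eq:class} constrains only time averages. Since $\mu_j$ ignores the names of the tokens, the invariance of $\rho$ places no restriction on the sequence $(M_j)$.

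We record a few facts for later use. From \eqref{eq:mu}, $0<M_j\le1$, $N_j\le V$, $M_{j+1}\le M_j$ and $N_j\le N_{j+1}\le2N_j$. Put $N_\infty=\lim_jN_j$. The function $\Psi_J$ is concave and nondecreasing with $\Psi_J(0)=0$, and $J(\eps)$ is nonincreasing. Hence
\begin{equation}\label{eq:facts}
\eps N_j\le2\ \ (j\le J),\qquad
\Psi_J(\lambda\kappa)\le\lambda\Psi_J(\kappa)\ \ (\lambda\ge1),\qquad
\Phi(\eps')\le(\eps'/\eps)^2\,\Phi(\eps)\ \ (\eps'\ge\eps).
\end{equation}

\subsection{Theoretical guarantees: detectability}\label{sec:main}
The lower bound uses the \emph{i.i.d.\ source}, in which the $X_t=P_t$ are independent draws from $\rho$. It belongs to $\cC_n(\rho)$. Given a watermark, let $\Pp_{1,\eps}$ be the law of $(\zeta,Z^n)$ for this source when the survival probability is $\eps$ and the replacements are i.i.d.\ uniform. Let $\Pp_0$ be the law under which $Z^n$ is uniform and independent of $\zeta$. By symmetry, uniform text is exactly what an independent unwatermarked run of this source produces.

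\begin{theorem}[Minimax error under an entropy budget]\label{thm:main}
Grant Assumptions~\ref{ass:source}--\ref{ass:edit}. Let $n\ge1$, $\kappa>0$, $m\in[2,\infty]$ and $\eps\in(0,1]$. Let $\rho$ be a profile, and define $\Phi$ by \eqref{eq:Phi}.
\begin{itemize}
\item[(a)] $R_n\le2\exp(-cn\Phi)$.
\item[(b)] Suppose that $\eps\le1-\delta$ for some $\delta>0$. Every watermark admissible for the i.i.d.\ source satisfies
\begin{equation}\label{eq:converse}
\KL(\Pp_0\|\Pp_{1,\eps})\le C_\delta\,n\Phi .
\end{equation}
Consequently, $R_n\ge\max\bigl\{1-\sqrt{C_\delta n\Phi},\ \tfrac12\exp(-C_\delta n\Phi)\bigr\}$.
\end{itemize}
In particular, let $V,\rho,\kappa,m,\eps$ vary with $n$, with $\eps$ bounded away from one. Then $R_n\to0$ if and only if $n\Phi\to\infty$, and $R_n\to1$ if $n\Phi\to0$.
\end{theorem}

\begin{remark}[Proof strategy]
For one token, we sort the pairs (token, key) by the size of their likelihood ratio. Unbiasedness limits how often each size can occur, and the budget charges for each occurrence. These are the two constraints in \eqref{eq:Phi}. Lookahead creates a further difficulty, because the earlier tokens and the key then reveal something about the current NTP. The chain rule subtracts this leaked information from the evidence, as in the converse of \citet{gp}. We show that, after editing, the extra evidence made possible by the leak is at most the amount subtracted, at the price of a constant factor in the one-token bound.
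\end{remark}

\begin{remark}[Some editing is needed in part (b)]\label{rem:noedit}
Take the third row of Table~\ref{tab:rates} with $\eps=1$, $\kappa=\tau$ and $m=\infty$, so that $\Phi\asymp\tau^2$. Treat each block of $\lceil1/\tau\rceil$ positions of the i.i.d.\ source as one token. The blocks survive intact, have $M_1\ge1-1/e$, and have a budget of at least one nat each. Part (a) applied to the blocks gives an exponent of order at least $\tau$ per position. So \eqref{eq:converse} cannot hold at $\eps=1$ with a universal constant.
\end{remark}

\begin{remark}[Biased watermarks]
The proof of \eqref{eq:converse} uses unbiasedness only to obtain the constraints $\theta_j\le1$. For a biased watermark with $\sum_t\E\KL(Q_t\|P_t)\le n\kappa$ and $Q_t\le mP_t$, it gives \eqref{eq:converse} with $\Phi$ replaced by $\eps^2\kappa\max_{j\le J}N_j/j$. This equals $\Phi$ when $\kappa\le jM_j$ for a maximizing $j$. At such budgets, allowing bias gains only a constant factor.
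\end{remark}

\subsection{Detection boundary for low-entropy and heavy-tailed text}\label{sec:cases}
We first return to the regime of \citet{bb}.

\begin{corollary}[Phase diagram over all watermarks]\label{cor:low}
Let $0<\Delta\le1/8$, let $\rho$ be uniform on the permutations of $(1-\Delta,\Delta,0,\dots,0)$, and put $m'=\min(m,1/\Delta)$. Then
\[
\Phi\asymp\eps^2\,m'\Delta\,\min\{\Delta,\ \kappa/\log m'\}.
\]
Now let $\kappa=\beta\mathbb H(\Delta)$ with $\beta\in(0,1]$. The bounds on $R_n$ in Theorem~\ref{thm:main} also hold for the class of all sources with $\Delta\le1-\max_wP_{t,w}\le2\Delta$ for every $t$, when the loss at each position is limited to $\beta H(P_t)$. For either class:
\begin{itemize}
\item If $m=\infty$, then $\Phi\asymp\beta\eps^2\Delta$.
\item Suppose that $\eps\asymp n^{-p}$ is bounded away from one, $\Delta\asymp n^{-q}$, $\beta\asymp n^{-r}$ and $m\asymp n^s$, with $p,q,r,s\ge0$. Then $R_n\to0$ if $2p+2q+r-\min(s,q)<1$, and $R_n\to1$ if $2p+2q+r-\min(s,q)>1$.
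\end{itemize}
\end{corollary}

For fixed $m$, the corollary gives $n\Phi\asymp_m n\eps^2\Delta\min\{\Delta,\beta\mathbb H(\Delta)\}$. This is the quantity that \citet[\S2.2]{bb} obtain for tests based on the \tg\ pivot. Their boundary therefore cannot be improved by another cost table, another coupling, or a detector that reads the whole table. For growing $m$ and a weak budget, they report that the \tg\ boundary stays at $2p+2q+r=1$ \citep[\S2.3]{bb}. The optimal watermark with the same budget and tilt has an exponent larger by the factor $n^{\min(s,q)+o(1)}$.

In this regime the best exponent without a tilt bound is proportional to the share of entropy spent. That is no longer true when the NTPs have long tails.

\begin{corollary}[Zipf laws]\label{cor:zipf}
Let $\rho$ be uniform on the permutations of the vector $P_k\propto k^{-a}$, $1\le k\le V$. Suppose that $V\ge3/\eps$ and $m=\infty$.
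\begin{itemize}
\item[(a)] If $1<a<2$, then $\Phi\asymp_a\min\{\eps\kappa/\log(e/\eps),\ \eps^a\}$.
\item[(b)] If $a>2$ and $\kappa\le1$, then $\Phi\asymp_a\min\bigl\{\eps\kappa/\log(e/\eps),\ \eps^2\{\kappa/\log(e/\kappa)\}^{(a-2)/(a-1)}\bigr\}$.
\end{itemize}
\end{corollary}

Here $H(P)\asymp_a1$. When $1<a<2$, a fraction of order $\eps^{a-1}\log(e/\eps)$ of the entropy suffices to match, up to a constant, every unbiased watermark with no budget, including Gumbel-max. This fraction tends to zero as the editing becomes heavy. By comparison, \eqref{eq:Phi} gives $\Phi\le4m\eps^2$ for any profile, so a fixed number of columns loses a factor of order at least $\eps^{a-2}$.

\section{Optimality of a test based on a sum statistic}\label{sec:sum}
This section answers our second question by constructing the watermark behind Theorem~\ref{thm:main}(a).

\subsection{A band watermark}
Call a finite nonempty set $S$ of positive integers \emph{separated} if $M_{j'}\le M_j/4$ whenever $j<j'$ lie in $S$. A \emph{design} is a separated set $S$ together with a number $\theta\in(0,1]$. Its \emph{cost} is $\theta\sum_{j\in S}jM_j$. For $j\in S$, let $j^+$ be the next larger element of $S$, or $\infty$ if there is none, and let $B_j=(2^{-j-1},2^{-j}]$.

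Identify $\cW$ with $\{1,\dots,V\}$. Given an NTP $P$, we divide the mass of each token among the scales by setting
\begin{equation}\label{eq:fire}
\begin{gathered}
b_{w,j}=\ind\{P_w\le\tfrac12\}\bigl\{\min(P_w,2^{-j})-\min(P_w,2^{-j^+})\bigr\},\qquad
r_w(y)=\frac1{10}\sum_{j\in S}2^{j+1}b_{w,j}\ind\{y\in B_j\},\\
a_w=\int_0^1r_w(y)\dd y=\frac1{10}\sum_{j\in S}b_{w,j},\qquad
\pi_w=\prod_{w'<w}(1-a_{w'}).
\end{gathered}
\end{equation}
Then $r_w\le1/5$ and $a_w\le P_w/10$, so $\pi_w\ge9/10$ for $w\le V+1$. The key at position $t$ is $\zeta_t=(F_t,(U_{t,w})_{w\in\cW})$, where $F_t$ is Bernoulli$(\theta)$ and each $U_{t,w}$ is uniform on $(0,1)$. All these variables are independent.

\begin{algorithm}[h]
\caption{One step of the band watermark}\label{alg:band}
\KwInput{NTP $P$, key $(F,(U_w)_{w\in\cW})$, design $(S,\theta)$.}
If $F=0$, return a draw from $P$\;
Using private coins, let each token $w$ \emph{fire} independently with probability $r_w(U_w)$\;
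If some token fires, return the first one that does\;
Otherwise return a draw from the residual vector $\bigl((P_w-a_w\pi_w)/\pi_{V+1}\bigr)_{w\in\cW}$\;
\end{algorithm}

Each band acts as a small green list in the sense of \citet{kirchenbauer}, and the residual draw removes the bias, as in \citet{xie}. What is specific here is the choice of the bands and of the mass given to each.

The detector computes the pivots $Y_t=U_{t,Z_t}$. With $h_j=\min(\eps N_j,1)$, define
\begin{equation}\label{eq:test}
h=\sum_{j\in S}h_j\ind_{B_j},\qquad \bar h=\int_0^1h,\qquad
T_n=\sum_{t=1}^nF_t\{h(Y_t)-\bar h\},\qquad
v=\theta\eps\sum_{j\in S}h_jM_j .
\end{equation}
We call $v$ the \emph{value} of the design at $\eps$.

\subsection{Guarantees for the sum test}

\begin{theorem}\label{thm:sum}
Let $(S,\theta)$ be a design, and let the source satisfy Assumption~\ref{ass:source} and \eqref{eq:class} for $j\in S$.
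\begin{itemize}
\item[(a)] Algorithm~\ref{alg:band} is unbiased. It satisfies $Q_t\le mP_t$ whenever $m\ge2$ and $2^{\max S}<2m$. Its loss at position $t$ is at most $0.3\,\theta\sum_{j\in S}j\mu_j(P_t)$, so its average loss is at most the cost of the design.
\item[(b)] Under Assumption~\ref{ass:edit}, both errors of the test $\ind\{T_n>nv/200\}$ are at most $\exp(-cnv)$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:design}
For every profile and all $\kappa,m,\eps$ as in Theorem~\ref{thm:main}, some design has $\max S\le J$, cost at most $\kappa$, and value at least $\Phi/256$.
\end{proposition}

Since $2^j<2m$ for every integer $j\le J$, these two results prove Theorem~\ref{thm:main}(a). Sum tests with a fixed score are known to miss detectable alternatives for Gumbel-max \citep{lirobust}, and the same is reported for \tg\ with many columns \citep{bb}. There is no conflict with Theorem~\ref{thm:sum}, because the score $h$ changes with the design.

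\section{Optimal exponential efficiency and adaptation to the edit rate}\label{sec:adapt}

\subsection{The type II exponent at a fixed level}
\citet{liframework,lirobust} and \citet{bb} also compare procedures by the decay of the type II error at a fixed level. Because \eqref{eq:converse} bounds the divergence from $\Pp_0$ to $\Pp_{1,\eps}$, the quantity $\Phi$ governs this criterion too.

\begin{corollary}\label{cor:stein}
Fix $\rho,\kappa,m$, a level $\alpha\in(0,1/2]$, and $\eps\le1-\delta$. In the setting of Definition~\ref{def:class}, let $\mathrm{Err}_n$ be the infimum of the worst-case type II error over admissible watermarks and level-$\alpha$ tests. Then
\[
c\,\Phi\le\liminf_{n\to\infty}\frac1n\log\frac1{\mathrm{Err}_n}
\le\limsup_{n\to\infty}\frac1n\log\frac1{\mathrm{Err}_n}\le C_\delta\,\Phi .
\]
\end{corollary}

\subsection{The price of an unknown edit rate}
A provider does not know how heavily its text will be edited. When the budget is slack, this does not matter. If $J(\eps_0)<\infty$ and $\kappa\ge\sum_{j\le J(\eps_0)}jM_j$, Lemma~\ref{lem:thin} gives one design whose value is of order $\Phi(\eps)$ for every $\eps\ge\eps_0$. Under a tight budget, different edit rates call for different scales, and the scales compete for the same entropy.

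\begin{theorem}[Adaptation to the edit rate]\label{thm:adapt}
Grant Assumptions~\ref{ass:source}--\ref{ass:edit}. Let $\eps_0\in(0,1]$ satisfy $J(\eps_0)<\infty$, and put $\ell=1+\lceil\log_2J(\eps_0)\rceil$.
\begin{itemize}
\item[(a)] There is a single token-by-token watermark, admissible on $\cC_n(\rho)$, such that for every $\eps\in[\eps_0,1]$ some sum test has both errors at most $\exp\{-cn\Phi(\eps)/\ell\}$.
\item[(b)] Let $\eps_0=2^{-2^k}$ for an integer $k\ge1$. Let $V\ge1/\eps_0$, $\kappa\le1$ and $m=\infty$, and let $\rho$ be the point mass at $u$. Then $\ell=1+\log_2\log_2(1/\eps_0)$. For every admissible watermark there is an $\eps\in[\eps_0,1/4]$ with
\[
\KL(\Pp_0\|\Pp_{1,\eps})\le Cn\Phi(\eps)/\ell .
\]
At this $\eps$, every test has total error at least $\frac12\exp\{-Cn\Phi(\eps)/\ell\}$.
\end{itemize}
\end{theorem}

This answers our third question. The loss in (b) occurs at generation time, since it persists when the detector is told $\eps$. The detector itself can adapt by a Bonferroni correction. Take $\eps_0$ to be a negative power of two. Among the tests in (a) for $\eps=2^{-i}\ge\eps_0$, $i\ge1$, run those whose type I bound is at most $\alpha/\{i(i+1)\}$, and reject if any of them does. The combined test has level $\alpha$. If $2^{-i}\le\eps\le2^{1-i}$ and test $i$ is run, then \eqref{eq:facts} bounds the type II error by $\exp\{-cn\Phi(\eps)/(4\ell)\}$.

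\section{Discussion}
For random in-place edits of at least a fixed fraction of the text, one knapsack problem describes, up to constants, the minimax trade-off among entropy loss, tilt and detectability. It shows that the fixed-column boundary of \citet{bb} binds every watermark of bounded tilt, and that their weak-budget boundary can be beaten when the tilt grows. It also shows that preserving most of the entropy can be nearly free when the NTPs have heavy tails.

The results have several limits. The constants are far from sharp, and we make no claim about performance on short texts. The lower bound is a worst case over sources, so lookahead or a proxy model at the detector may help on a particular model. Our watermark needs the sequence $(M_j)$ up to a factor of two. It obeys the tilt bound of an $m$-column scheme without itself being built from $m$ columns. Finally, it uses a fresh key at every position, and we do not treat repeated contexts, insertions or deletions.

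\section*{AI usage statement}
The results and the text of this paper were produced by an AI system.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}
Appendix~\ref{app:lit} reviews earlier work, and the remaining appendices contain the proofs. Beyond textbook information theory, the only outside result we use is inequality \eqref{eq:mos}. The statements of \citet{bb}, which appear there without proofs, serve only for comparison.

\section{Related Literature}\label{app:lit}

On the design side, \citet{textgrain} identify entropy loss with the mutual information between token and key, and maximize a fixed score under that budget. \citet{tsur} use optimal transport with heavy-tailed scores for low-entropy text. \citet{gloaguen} derive many watermarks from one constrained optimization problem and study their diversity. \citet{textseal} compare several ways of restoring diversity, one of which is to skip the watermark at some positions. \citet{textseal2} report that a Gaussian copula comes close to the best signal-to-noise ratio for a Gaussian score on measured NTPs. We optimize over the key, the sampler and the test together. Spending a small budget in rare, strong bursts is a familiar idea from capacity per unit cost \citep{verdu}.

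On the detection side, \citet{liframework} introduced the pivotal framework, and \citet{lirobust} found the Gumbel-max boundary $2p+q=1$. \citet{xie} treat maximal coupling, and \citet{blanchet} extend the Gumbel-max boundary to growing vocabularies. Each of these boundaries concerns a given scheme. \citet{huang} and \citet{lattimore} prove limits over classes of schemes, with no entropy budget. We take from \citet{lattimore} the use of symmetric i.i.d.\ NTPs to express the detector's ignorance of the model. Step~2 of Lemma~\ref{lem:indep} rests on the same observation as his bound, and as the lower bound on excess functional information of \citet{sfrl}: a token of probability $P_w$ can put mass at most $\min(P_w,x)$ on a set of keys of measure $x$.

Multi-bit capacities for random NTPs are studied by \citet{arcmark} and, with non-causal knowledge and Gelfand--Pinsker coding, by \citet{guo}. We use the sum identity of \citet{ck} in the way that is standard for the Gelfand--Pinsker converse. The use of reverse hypercontractivity in converses is due to \citet{lhv}.

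\section{Proof of the lower bound}\label{app:converse}

Let $\Lambda(x)=x\log x-x+1$, so that $\KL(Q\|P)=\sum_wP_w\Lambda(Q_w/P_w)$. We use two elementary bounds:
\begin{equation}\label{eq:Lambda}
\Lambda(x)\ge\frac{jx}6\quad(x\ge2^j,\ j\ge1),\qquad
\Lambda(x)\ge\frac{(x-1)^2}{2\max(x,1)}\quad(x\ge0).
\end{equation}
For the first, $\Lambda(x)/x$ increases on $[1,\infty)$, and $j\log2-1+2^{-j}\ge j(\log2-\frac12)$ by convexity in $j$. The second follows from $\Lambda''(x)=1/x$.

Put $K=2^J$. By \eqref{eq:J}, either $K\ge m$, or $J<\infty$ and $\eps N_J\ge1$. For probability vectors $P$ and $Q$ define
\[
Q^\flat_w=Q_w\ind\{Q_w\le KP_w\},\qquad
Q^\sharp=Q^\flat+\Bigl(1-\sum_wQ^\flat_w\Bigr)u,
\]
with $Q^\flat=Q$ if $K=\infty$. Thus $Q^\sharp$ is a probability vector.

\subsection{One token and an independent key}

\begin{lemma}\label{lem:indep}
Let $P\sim\rho$, let $G$ be independent of $P$, and let $L\ge1$ and $0\le\kappa'<\infty$. Let $Q$ be a random probability vector with
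\[
Q\le mP,\qquad \E\KL(Q\|P)\le L\kappa',\qquad
\E\bigl[|Q_w-P_w|\bigm|P\bigr]\le2L\min(P_w,1-P_w)\quad(w\in\cW).
\]
Put $y(w,g)=V\,\E[\,|Q^\flat_w-P_w|\mid G=g]$, and let $\nu$ be the product of $u$ and the law of $G$. Then $y\le2N_J$ and $\int y^2\dd\nu\le416L^2\Psi_J(\kappa')$.
\end{lemma}

\begin{proof}
Let $(\bar P_w,\bar Q_w)$ equal $(P_w,Q_w)$ if $P_w\le1/2$, and $(1-P_w,1-Q_w)$ otherwise. At most one token has $P_w>1/2$, and for that token $\min(\bar P_w,2^{-j})\le\mu_j(P)$ by subadditivity. The $\bar P_w$ are identically distributed, so
\begin{equation}\label{eq:pbar}
V\,\E\min(2^j\bar P_w,1)\le2N_j\qquad(w\in\cW,\ j\ge1).
\end{equation}
Put $d_w=|Q^\flat_w-P_w|$. Then $d_w\le|\bar Q_w-\bar P_w|$, because a truncated token has $d_w=P_w<Q_w-P_w$.

Put $e_w=\bar P_w\Lambda(\bar Q_w/\bar P_w)$ and $e(w,g)=V\,\E[e_w\mid G=g]$. The divergence is finite, so $\bar Q_w=0$ when $\bar P_w=0$, and we then set $e_w=0$. If $P_w>1/2$, Jensen's inequality gives $e_w\le\sum_{w'\ne w}e_{w'}$. Hence $\sum_we_w\le2\KL(Q\|P)$, and
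\begin{equation}\label{eq:cost}
\int e\dd\nu\le2L\kappa'.
\end{equation}

\emph{Step 1: the bound $y\le2N_J$.} Suppose that $K\ge m$. Then $\bar Q_w\le K\bar P_w$, so $d_w\le\min(K\bar P_w,1)$ and \eqref{eq:pbar} applies. When $K=\infty$, read this as $d_w\le\ind\{\bar P_w>0\}$ and let $j\to\infty$ in \eqref{eq:pbar}. Suppose instead that $J<\infty$ and $\eps N_J\ge1$. On $\{P_w\le1/2\}$ we still have $d_w\le\min(KP_w,1)$, which contributes at most $N_J$ to $y$. The event $\{P_w>1/2\}$ contributes at most $V\,\Pp(P_w>1/2)\le1\le N_J$.

\emph{Step 2: large values are rare.} We claim that
\begin{equation}\label{eq:rare}
\nu\{y>4LN_j\}\le2^{-j}.
\end{equation}
Call this set $A$, write $A_w$ for its section at $w$, and suppose that $\nu(A)>2^{-j}$. We have $d_w\le1$ and $\E[d_w\mid P]\le2L\bar P_w$, and $G$ is independent of $P$. Therefore
\[
\int_Ay\dd\nu=\sum_w\E\bigl[d_w\ind\{G\in A_w\}\bigr]
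\le\sum_w\E\min\{2L\bar P_w,\Pp(G\in A_w)\}
\le V\,\E\min\{2L\bar P_1,\nu(A)\}.
\]
The last step is Jensen's inequality over $w$, using the common law of the $\bar P_w$. Since $2^j\nu(A)>1$, we have $\min\{2L\bar P_1,\nu(A)\}\le2L\nu(A)\min(2^j\bar P_1,1)$. Now \eqref{eq:pbar} gives $\int_Ay\dd\nu\le4LN_j\nu(A)$, which contradicts the definition of $A$.

\emph{Step 3: large values are expensive.} If $\bar Q_w\le2^j\bar P_w$, then $d_w\le\min(2^j\bar P_w,1)$. Otherwise $d_w\le\bar Q_w\le6e_w/j$, by \eqref{eq:Lambda}. Taking conditional expectations and using \eqref{eq:pbar},
\begin{equation}\label{eq:expensive}
y\le2N_j+6e/j\qquad(j\ge1).
\end{equation}
For $1\le j<J$, let $D_j=\{4LN_j<y\le4LN_{j+1}\}$ and $\theta_j=2^j\nu(D_j)$. By Step~1 these disjoint sets cover $\{y>4LN_1\}$, and by \eqref{eq:rare} each $\theta_j\le1$. On $D_j$, \eqref{eq:expensive} gives $jN_j\le3e/L$. Hence, by \eqref{eq:cost},
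\[
\sum_j\theta_j\,jM_j=\sum_j\nu(D_j)\,jN_j\le6\kappa'.
\]
Also $y\le8LN_j$ on $D_j$. With \eqref{eq:facts}, this yields
\[
\int_{\{y>4LN_1\}}y^2\dd\nu\le64L^2\sum_j\theta_jN_jM_j\le64L^2\Psi_J(6\kappa')\le384L^2\Psi_J(\kappa').
\]

\emph{Step 4: small values.} The map $x\mapsto x^2/(\bar P_w+x)$ is increasing, so \eqref{eq:Lambda} gives $d_w^2\le2e_w(\bar P_w+d_w)$. By \eqref{eq:pbar} with $j=1$, $V\E\bar P_w\le N_1$. The Cauchy--Schwarz inequality now gives $y^2\le2e(N_1+y)$. On $\{y\le4LN_1\}$ we thus have both $y^2\le10LN_1e$ and $y^2\le32L^2N_1M_1$. By \eqref{eq:cost},
\[
\int_{\{y\le4LN_1\}}y^2\dd\nu\le32L^2N_1\min(M_1,\kappa')\le32L^2\Psi_J(\kappa').
\]
Adding the bounds of Steps 3 and 4 completes the proof.
\end{proof}

\subsection{One token and a key that depends on the NTP}

\begin{lemma}\label{lem:dep}
Let $\eps\le1-\delta$ and $P\sim\rho$, and let $G$ satisfy $I(P;G)<\infty$. Let $Q$ be a random probability vector with $Q\le mP$, $\E[Q\mid P]=P$ and $\E\KL(Q\|P)\le\kappa'$. Given $(P,G,Q)$, let $Z'$ have law $(1-\eps)u+\eps Q^\sharp$. Then
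\[
\log V-H(Z'\mid G)-I(P;G)\le C_\delta\,\eps^2\Psi_J(\kappa').
\]
\end{lemma}

\begin{proof}
Put $\sigma=2/\delta$, and choose $L=L(\delta)>1$ with $\Lambda(1/L)\ge1-\delta/2$. Then
\begin{equation}\label{eq:choice}
(1+1/\sigma)\,\eps\le\Lambda(1/L).
\end{equation}

\emph{Step 1: a reference experiment.} Let $f(\cdot,g)$ be the density, with respect to $\rho$, of the law of $P$ given $G=g$. Define a second experiment, with expectation $\tilde\E$, as follows. Draw $P$ and $G$ independently from their marginals, and toss a coin with heads probability $\min\{Lf(P,G),1\}$. On heads, draw $Q$ from its original conditional law given $(P,G)$. On tails, set $Q=P$.

Every nonnegative function $\Gamma$ with $\Gamma(P,P)=0$ then satisfies $\tilde\E\,\Gamma(P,Q)\le L\,\E\,\Gamma(P,Q)$. In the original experiment, $\E[Q\mid P]=P$ implies $\E[|Q_w-P_w|\mid P]\le2\min(P_w,1-P_w)$. So the reference experiment satisfies the hypotheses of Lemma~\ref{lem:indep}. Let $y$ and $\nu$ be as in that lemma, computed in the reference experiment.

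\emph{Step 2: the two experiments are close.} Put
\[
T_g=(1-\eps)u+\eps\,\E[Q^\sharp\mid G=g],\qquad
\tilde T_g=(1-\eps)u+\eps\,\tilde\E[Q^\sharp\mid G=g].
\]
Regard the original experiment as one in which the coin always lands heads. Given $G=g$, the two experiments then differ only in the joint law of $P$ and the coin. The divergence of the original joint law from the reference one is
\[
\int\Bigl\{f\log\frac f{\min(Lf,1)}-f+1\Bigr\}\dd\rho .
\]
Where $f\ge1/L$, the integrand equals $\Lambda(f)$. Elsewhere it is at most $1\le\Lambda(f)/\Lambda(1/L)$, since $\Lambda$ decreases on $[0,1]$. The divergence is therefore at most $\int\Lambda(f)\dd\rho/\Lambda(1/L)$, and the average of $\int\Lambda(f)\dd\rho$ over $g$ is $I(P;G)$. Data processing and the joint convexity of $\KL$ give
\begin{equation}\label{eq:close}
\E\KL(T_G\|\tilde T_G)\le\eps\,I(P;G)/\Lambda(1/L).
\end{equation}

\emph{Step 3: the reference output is nearly uniform.} Let $x(w,g)=V\tilde\E[Q^\flat_w-P_w\mid G=g]$, so that $|x|\le y$. By symmetry $V\E P_w=1$, and hence
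\[
V\tilde T_g(w)-1=\eps\Bigl\{x(w,g)-\frac1V\sum_{w'}x(w',g)\Bigr\}.
\]
Lemma~\ref{lem:indep} and \eqref{eq:facts} now give
\begin{equation}\label{eq:refchi}
V\tilde T_g\le1+4\eps N_J\le9,\qquad
\E\chi^2(\tilde T_G\|u)\le\eps^2\int y^2\dd\nu\le416L^2\eps^2\Psi_J(\kappa').
\end{equation}

\emph{Step 4: change of measure.} By the Gibbs variational inequality,
\begin{align*}
\KL(T_g\|u)&=\KL(T_g\|\tilde T_g)+\sum_wT_g(w)\log\{V\tilde T_g(w)\}\\
&\le\Bigl(1+\frac1\sigma\Bigr)\KL(T_g\|\tilde T_g)+\frac1\sigma\log\Bigl[\frac1V\sum_w\{V\tilde T_g(w)\}^{1+\sigma}\Bigr].
\end{align*}
For $z\in[0,9]$, Taylor's theorem gives $z^{1+\sigma}\le1+(1+\sigma)(z-1)+C_\sigma(z-1)^2$. So the last term above is at most $C_\sigma\chi^2(\tilde T_g\|u)$. Average over $g$, and apply \eqref{eq:choice}, \eqref{eq:close} and \eqref{eq:refchi}:
\[
\log V-H(Z'\mid G)=\E\KL(T_G\|u)\le I(P;G)+C_\delta\,\eps^2\Psi_J(\kappa').\qedhere
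\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:seq}
Consider the i.i.d.\ source with uniform replacements. Put $\kappa_t=\E\KL(Q_t\|P_t)$. Then $\E[Q_t\mid P_t]=P_t$ and $\sum_t\kappa_t\le n\kappa$. By concavity,
\begin{equation}\label{eq:concave}
\eps^2\sum_t\Psi_J(\kappa_t)\le n\Phi .
\end{equation}

\emph{Step 1: censoring.} Call position $t$ \emph{heavy} if $K<\infty$ and $Q_{t,W_t}>KP_{t,W_t}$. Let $Z'_t=W_t$ if $\eta_t=1$ and $t$ is not heavy, and let $Z'_t=W^\circ_t$ otherwise. Write $\Pp'_\eps$ for the law of $(\zeta,Z'^n)$.

Given $(\zeta,X,W^n)$, censoring changes the survival indicator from Bernoulli$(\eps)$ to zero at each heavy position, and changes nothing else. By data processing,
\begin{equation}\label{eq:censor}
\KL(\Pp'_\eps\|\Pp_{1,\eps})\le\log\frac1{1-\eps}\,\sum_t\Pp(t\text{ is heavy}).
\end{equation}
If $K\ge m$, no position is heavy. Otherwise $J<\infty$ and $\eps N_J\ge1$. A heavy token has $P_{t,W_t}<2^{-J}$, so unbiasedness gives $\Pp(t\text{ is heavy})\le M_J$. By \eqref{eq:Lambda}, this probability is also at most $6\kappa_t/J$. Therefore
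\[
\eps\,\Pp(t\text{ is heavy})\le6\eps^2N_J\min(M_J,\kappa_t/J)\le6\eps^2\Psi_J(\kappa_t).
\]
Since $-\log(1-\eps)\le\eps/\delta$, \eqref{eq:concave} and \eqref{eq:censor} give
\begin{equation}\label{eq:half1}
\KL(\Pp'_\eps\|\Pp_{1,\eps})\le6n\Phi/\delta .
\end{equation}

\emph{Step 2: reduction to single tokens.} Let $G_t=(\zeta,Z'^{t-1},P_{t+1}^n)$. Then
\[
\KL(\Pp'_\eps\|\Pp_0)=n\log V-H(Z'^n\mid\zeta)
=\sum_t\bigl\{\log V-H(Z'_t\mid G_t)-I(Z'_t;P_{t+1}^n\mid\zeta,Z'^{t-1})\bigr\}.
\]
Two applications of the chain rule give
\begin{align*}
\sum_tI(Z'_t;P_{t+1}^n\mid\zeta,Z'^{t-1})
&=\sum_{t<i}I(Z'_t;P_i\mid\zeta,Z'^{t-1},P_{i+1}^n)\\
&=\sum_iI(P_i;Z'^{i-1}\mid\zeta,P_{i+1}^n)=\sum_iI(P_i;G_i).
\end{align*}
The last equality holds because $P_i$ is independent of $(\zeta,P_{i+1}^n)$. All terms are finite, since $Z'^n$ takes finitely many values.

The triple $(P_t,G_t,Q_t)$ is a function of $(\zeta,X,W^{t-1})$ and the edits before time $t$. Given these variables, $Z'_t$ has law $(1-\eps)u+\eps Q_t^\sharp$. So Lemma~\ref{lem:dep} applies at every position, and with \eqref{eq:concave} it gives
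\begin{equation}\label{eq:half2}
\KL(\Pp'_\eps\|\Pp_0)=\sum_t\bigl\{\log V-H(Z'_t\mid G_t)-I(P_t;G_t)\bigr\}\le C_\delta n\Phi .
\end{equation}

\emph{Step 3: removing the censoring.} For $\gamma\in(0,1)$, let $\mathsf T_\gamma$ be the Markov operator on $\cW^n$ that independently keeps each coordinate with probability $\gamma$ and otherwise resamples it from $u$. The reverse hypercontractive inequality of \citet{mos} states that $\|\mathsf T_\gamma f\|_{p_2}\ge\|f\|_{p_1}$ for positive $f$, whenever $p_2<p_1<1$ and $\gamma\le(1-p_1)/(1-p_2)$. The norms are taken under $u^{\otimes n}$. With $p_2=0$ and $p_1=1-\gamma$, it reads
\begin{equation}\label{eq:mos}
\int\log\mathsf T_\gamma f\dd u^{\otimes n}\ge\frac1{1-\gamma}\log\int f^{1-\gamma}\dd u^{\otimes n}.
\end{equation}
Let $\eps<\eps'<1$ and $\gamma=\eps/\eps'$. Fix the key. Let $\omega$ and $\omega'$ be the conditional laws of the text under $\Pp_{1,\eps'}$ and $\Pp'_{\eps'}$, and let $f>0$ be the density of $\omega$ with respect to $u^{\otimes n}$. The conditional density under $\Pp_{1,\eps}$ is then $\mathsf T_\gamma f$. The Gibbs variational inequality gives
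\[
\log\int f^{1-\gamma}\dd u^{\otimes n}\ge(1-\gamma)\int\log f\dd\omega'-\KL(\omega'\|u^{\otimes n})
=-(1-\gamma)\KL(\omega'\|\omega)-\gamma\KL(\omega'\|u^{\otimes n}).
\]
Insert this in \eqref{eq:mos} and average over the key, which has the same law in all the experiments:
\begin{equation}\label{eq:triangle}
\KL(\Pp_0\|\Pp_{1,\eps})\le\KL(\Pp'_{\eps'}\|\Pp_{1,\eps'})+\frac\gamma{1-\gamma}\KL(\Pp'_{\eps'}\|\Pp_0).
\end{equation}
Take $\eps'=2\eps/(1+\eps)$. Then $\eps'\le2\eps$, and both $\eps'$ and $\gamma$ are at most $1-\delta/2$. Apply \eqref{eq:half1} and \eqref{eq:half2} at $\eps'$, with cutoff $J(\eps')$ and with $\delta/2$ in place of $\delta$. Since $\Phi(\eps')\le4\Phi(\eps)$ by \eqref{eq:facts}, this proves \eqref{eq:converse}. The bounds on $R_n$ follow from the Pinsker and Bretagnolle--Huber inequalities. \qed

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(a)]
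Fix $P$ and condition on $F=1$. Averaged over the key, the tokens fire independently with probabilities $a_w$. So $w$ fires first with probability $a_w\pi_w$, and no token fires with probability $\pi_{V+1}=1-\sum_wa_w\pi_w$. The residual is thus a probability vector, and the output has law $P$. The keys are fresh at each position, so the whole text is unbiased.

For a fixed key, the probability of returning $w$ is at most
\[
r_w(U_w)+\frac{P_w}{\pi_{V+1}}\le\Bigl(\frac{2^{\max S+1}}{10}+\frac{10}9\Bigr)P_w\le\Bigl(\frac{2m}5+\frac{10}9\Bigr)P_w\le mP_w .
\]

The output depends on $(U_w)$ only through the firing indicators. The pairs formed by each $U_w$ and its indicator are independent. The loss given $F=1$ is therefore at most the sum over $w$ of the mutual informations
\[
\int_0^1r_w\log\frac{r_w}{a_w}+\int_0^1(1-r_w)\log\frac{1-r_w}{1-a_w}.
\]
On $B_j$ we have $r_w\le2^{j+1}a_w$. The second integral is at most $-(1-a_w)\log(1-a_w)\le a_w$. So the display is at most
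\[
\frac1{10}\sum_{j\in S}b_{w,j}\{(j+1)\log2+1\}\le0.3\sum_{j\in S}j\,b_{w,j}.
\]
Finally $\sum_wb_{w,j}\le\mu_j(P)$, and nothing is lost when $F=0$. This gives the bound at each position, and \eqref{eq:class} gives the bound on the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(b)]
Let $j_0=\min S$. The bands have total length at most $1/2$, and separation gives $\sum_{j\in S}M_j\le\frac43M_{j_0}\le\frac23N_{j_0}$. Also $h_j2^{-j-1}\le\eps M_j/2$, and $h_j$ is nondecreasing in $j$. Hence
\begin{equation}\label{eq:hbar}
\bar h\le\min\bigl(\tfrac12,\tfrac13\eps N_{j_0}\bigr)\le\tfrac12h_j\quad(j\in S),\qquad
\theta\int_0^1(h-\bar h)^2\le\theta\sum_{j\in S}h_j^22^{-j-1}\le\frac v2 .
\end{equation}
Write $\xi_t=F_t\{h(Y_t)-\bar h\}\in[-1,1]$ and $\lambda=1/400$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

Under $H_0$, the $\xi_t$ are independent and centered, with variance at most $v/2$. The type I error is thus at most $\exp(n\lambda^2v/2-\lambda nv/200)\le e^{-cnv}$.

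Under $H_1$, fix $P$ and condition on $F=1$. Token $w$ is returned either by firing first or through the residual. So the pivot of the returned token has density
\begin{equation}\label{eq:density}
\sum_w\Bigl\{\pi_wr_w(y)+(P_w-a_w\pi_w)\frac{1-r_w(y)}{1-a_w}\Bigr\}
=1+\sum_w\omega_w\{r_w(y)-a_w\},\qquad\omega_w=\frac{\pi_w-P_w}{1-a_w}.
\end{equation}
Only tokens with $P_w\le1/2$ contribute to the last sum, and for them $\omega_w\ge2/5$. A replaced token has a uniform pivot.

Let $\cF_t$ be generated by $X^t$ and by all keys, coins, tokens and edits up to time $t$. Let $\bar\eps\ge\eps$ be the true survival probability, and set $\mu_\infty=0$. By \eqref{eq:hbar} and \eqref{eq:density},
\[
\E_1[\xi_t\mid\cF_{t-1},X_t]=\theta\bar\eps\sum_w\omega_w\int_0^1(h-\bar h)\,r_w
\ge\frac{\theta\eps}{50}\sum_{j\in S}h_j\{\mu_j(P_t)-\mu_{j^+}(P_t)\}.
\]
Put $s_t=\E_1[\xi_t\mid\cF_{t-1}]$. By \eqref{eq:class} and separation, $\sum_t(\bar\mu_{t,j}-\bar\mu_{t,j^+})\ge nM_j/2$. Hence $\sum_ts_t\ge nv/100$ almost surely.

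On the support of $r_w$ we have $0\le h-\bar h\le1$. So \eqref{eq:hbar} and \eqref{eq:density} also give $\E_1[\xi_t^2\mid\cF_{t-1}]\le v/2+s_t$. It follows that
\[
\exp\sum_{i\le t}\bigl\{-\lambda\xi_i+\lambda(1-\lambda)s_i-\lambda^2v/2\bigr\}
\]
is a supermartingale started at one. On $\{T_n\le nv/200\}$, its logarithm at time $n$ is at least $\lambda nv\{(1-\lambda)/100-1/200-\lambda/2\}\ge cnv$. Markov's inequality bounds the type II error by $e^{-cnv}$.
\end{proof}

The next lemma extracts a separated set from any set of scales. The choice does not depend on $\eps$.

\begin{lemma}\label{lem:thin}
Every finite nonempty set $S_0$ of positive integers contains a separated set $S$ such that, for all $\eps\in(0,1]$,
\[
\eps^2\sum_{j\in S_0,\ j\le J(\eps)}N_jM_j\le64\,\eps\sum_{k\in S}\min(\eps N_k,1)\,M_k .
\]
\end{lemma}

\begin{proof}
Put the largest element of $S_0$ in $S$. Having just added $k$, add the largest $j\in S_0$ with $M_j\ge4M_k$, and stop when there is none. The resulting set is separated.

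Assign each $j\in S_0$ to the smallest $k\in S$ with $k\ge j$. By construction $M_j<4M_k$. Put $k'=\min(k,J)$. The indices $j\le J$ assigned to $k$ contribute at most
\[
16\eps^2M_k^2\sum_{j\le k'}2^j\le32\eps^2\,2^{k'}M_k^2\le32\eps^2N_{k'}M_k\le64\,\eps\min(\eps N_k,1)M_k,
\]
where the last step uses $N_{k'}\le N_k$ and \eqref{eq:facts}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
For finite $J'$, the linear program defining $\Psi_{J'}(\kappa)$ has a solution with at most one coordinate in $(0,1)$. Either that coordinate alone, or the set of coordinates equal to one, carries at least half of the value. So there are $S_0\subseteq\{1,\dots,J'\}$ and $\theta\in(0,1]$ with $\theta\sum_{S_0}jM_j\le\kappa$ and $\theta\sum_{S_0}N_jM_j\ge\Psi_{J'}(\kappa)/2$. Lemma~\ref{lem:thin} then gives a design of cost at most $\kappa$ whose value satisfies
\begin{equation}\label{eq:design}
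v\ge\eps^2\Psi_{J'}(\kappa)/128\qquad\text{for every $\eps$ with }J(\eps)\ge J'.
\end{equation}
If $J<\infty$, take $J'=J$. Otherwise take $J'$ so large that $\Psi_{J'}(\kappa)\ge\Psi_\infty(\kappa)/2$, which is possible because $N_jM_j\le V^22^{-j}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
For the design of Proposition~\ref{prop:design}, the test of Theorem~\ref{thm:sum} has level $\alpha$ once $n$ is large. This gives the first inequality. Conversely, suppose that a level-$\alpha$ test has type II error $b$ against $\Pp_{1,\eps}$. Data processing gives $\KL(\Pp_0\|\Pp_{1,\eps})\ge(1-\alpha)\log(1/b)-\log2$, and \eqref{eq:converse} gives the last inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

\emph{Part (a).} For $0\le i<\ell$, put $I_i=\{j\le J(\eps_0):2^{i-1}<j\le2^i\}$ and $x_i=2^{-i}\kappa$. Consider the following three designs.
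\begin{enumerate}
\item The design of \eqref{eq:design} with $J'=2^{i-1}$, if $i\ge1$.
\item The set that Lemma~\ref{lem:thin} extracts from $\{j\in I_i:M_j\le x_i/2\}$, with $\theta=1$. By separation, its cost is at most $2^i\cdot\frac43\cdot x_i/2\le\kappa$.
\item The single scale $j^*=\max\{j\in I_i:M_j>x_i/2\}$, with $\theta=x_i/(2M_{j^*})$. Its cost is at most $\kappa/2$.
\end{enumerate}
If one of these is undefined, replace it by plain sampling, which has value zero. None of the designs depends on $\eps$.

Let $\eps\ge\eps_0$, and choose $i$ with $J(\eps)\in I_i$. Let $v_1,v_2,v_3$ be the values at $\eps$ of the three designs with this index. Take any feasible $(\theta_j)$ in \eqref{eq:Phi}, and split $\eps^2\sum_{j\le J}\theta_jN_jM_j$ into three parts. The indices $j\le2^{i-1}$ contribute at most $128v_1$, by \eqref{eq:design}. The indices in $I_i$ with $M_j\le x_i/2$ contribute at most $64v_2$, by Lemma~\ref{lem:thin}. The remaining indices satisfy $2^{i-1}<j\le\min(j^*,J)$. For them $\sum\theta_jM_j\le2x_i$ and $\eps N_j\le2h_{j^*}$, so they contribute at most $4\eps h_{j^*}x_i=8v_3$. Thus one of the three designs has value at least $\Phi(\eps)/200$.

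Now let the key at each position also select one of the $3\ell$ designs, uniformly and independently, and run Algorithm~\ref{alg:band} with that design. By Theorem~\ref{thm:sum}(a), this watermark is admissible. Given $\eps$, use the statistic \eqref{eq:test} for the design of largest value. Here $F_t$ is the indicator that this design was selected and its own flag was one. The proof of Theorem~\ref{thm:sum}(b) uses nothing about positions with $F_t=0$ except unbiasedness. It therefore applies with $\theta/(3\ell)$ in place of $\theta$, which proves (a).

\medskip
\emph{Part (b).} Here $M_j=\min(1,V2^{-j})$ and $N_j=\min(2^j,V)$. For $1\le i\le k$ put $\eps_i=2^{-2^i}$. Then $J(\eps_i)=2^i$, and in particular $\ell=k+1$. Using the scale $2^i$ alone in \eqref{eq:Phi} gives
\begin{equation}\label{eq:flat}
\Phi(\eps_i)\ge2^{-i}\eps_i\kappa .
\end{equation}

Fix an admissible watermark. Put $x_{t,w}=VQ_{t,w}$ and $z_{t,w}=|x_{t,w}-1|$. Write $\langle\cdot\rangle$ for $\sum_t\E\,V^{-1}\sum_w$, so that the budget reads $\langle\Lambda(x)\rangle\le n\kappa$.

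Inequalities \eqref{eq:censor} and \eqref{eq:triangle} hold for any censoring level $K$. For $\eps=\eps_i$, we apply them with $\eps'=2\eps\le1/2$ and $K=1/\eps\ge4$. Then \eqref{eq:censor} gives
\[
\KL(\Pp'_{\eps'}\|\Pp_{1,\eps'})\le4\eps\,\langle x\ind\{x>K\}\rangle .
\]
The chain rule, convexity and the bound $\KL\le\chi^2$ give
\[
\KL(\Pp'_{\eps'}\|\Pp_0)\le\sum_t\E\chi^2\bigl((1-\eps')u+\eps'Q_t^\sharp\,\big\|\,u\bigr)
\le4\eps^2\bigl\langle(x\ind\{x\le K\}-1)^2\bigr\rangle .
\]
If $x\le K$, then $\eps z\le1$. If $x>K$, then $\eps z\ge3/4$ and $1\le x\le2z$. So \eqref{eq:triangle}, with $\gamma=1/2$, yields
\[
\KL(\Pp_0\|\Pp_{1,\eps_i})\le C\,\bigl\langle\eps_iz\min(1,\eps_iz)\bigr\rangle .
\]

We next check that $\sum_{i\ge1}2^i\min(1,\eps_iz)\le C\log(1+z)$ for $z\ge0$, where $\eps_i=2^{-2^i}$ for all $i\ge1$. For $z\le4$, the sum is at most $z\sum_i2^i\eps_i\le Cz$. For $z>4$, let $i^*$ be the first index with $\eps_{i^*}z\le1$. The terms with $i\le i^*$ total at most $2^{i^*+1}\le4\log_2z$. Each later term is at most $2^i\sqrt{\eps_i}$, and these have a finite sum.

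Also $z\log(1+z)\le2\Lambda(x)$. For $x\le1$ this follows from \eqref{eq:Lambda}, and for $x\ge1$ it follows from $\log(1+z)\ge2z/(2+z)$. Combining these bounds with \eqref{eq:flat},
\[
\sum_{i=1}^k\frac{\KL(\Pp_0\|\Pp_{1,\eps_i})}{n\Phi(\eps_i)}
\le\frac C{n\kappa}\Bigl\langle z\sum_{i=1}^k2^i\min(1,\eps_iz)\Bigr\rangle
\le\frac C{n\kappa}\langle\Lambda(x)\rangle\le C .
\]
Some term on the left is at most $C/k\le2C/\ell$. The Bretagnolle--Huber inequality gives the statement about tests. \qed

\section{Evaluating the knapsack}\label{app:cases}
Directly from \eqref{eq:Phi}, for integers $1\le k\le J$,
\begin{equation}\label{eq:knap1}
N_k\min(M_k,\kappa/k)\le\Psi_J(\kappa)\le\kappa\max_{j\le k}\frac{N_j}j+\sum_{k<j\le J}N_jM_j,
\end{equation}
and also
\begin{equation}\label{eq:knap2}
\Psi_J(\kappa)\le\min\Bigl\{\kappa\sup_{j\le J}\frac{N_j}j,\ \sum_{j\le J}N_jM_j\Bigr\}.
\end{equation}
In the third row of Table~\ref{tab:rates}, $M_j=2^{1-j}\tau$ and $N_j=2\tau$. That row follows from \eqref{eq:knap1} with $k=1$ and from \eqref{eq:knap2}.

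\begin{proof}[Proof of Corollary~\ref{cor:low}]
Here $M_j=\min(\Delta,2^{-j})$. Put $k=\lfloor\log_2m'\rfloor$, so that $1\le k\le J$ and $M_k=\Delta$. The lower bound on $\Phi$ is \eqref{eq:knap1}. Since $2^j<2m$ for $j\le J$, we have $\sum_{j\le J}N_jM_j\lesssim m'\Delta^2$ and $\sup_{j\le J}N_j/j\lesssim m'\Delta/\log m'$. The upper bound follows from \eqref{eq:knap2}.

Now consider the second class. It contains the i.i.d.\ source, for which $H(P_t)=\mathbb H(\Delta)$, so Theorem~\ref{thm:main}(b) applies. For the other direction, use $S=\{k\}$ and $\theta=\min\{1,\kappa/(k\Delta)\}$, whose value is of order $\Phi$. Every source in the class has $\Delta\le\mu_k(P_t)\le2\Delta$, so Theorem~\ref{thm:sum} applies. The loss at each position is at most $\kappa\le\beta H(P_t)$.

Finally, $\mathbb H(\Delta)\asymp\Delta\log(1/\Delta)$. This gives $\Phi\asymp\beta\eps^2\Delta$ when $m=\infty$. Under the polynomial scalings it gives $n\Phi=n^{1-2p-2q-r+\min(s,q)+o(1)}$.
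\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
All constants in this proof depend on $a$. Summing \eqref{eq:mu} gives $N_j\asymp\min(2^{j/a},V)$. Moreover $\eps N_j\ge1$ as soon as the token of rank $\lceil1/\eps\rceil+1\le V$ has probability at least $2^{-j}$. Therefore $2^{J/a}\asymp1/\eps$ and $J\asymp\log(e/\eps)$, and for $j\le J$,
\[
N_j\asymp2^{j/a},\qquad M_j\asymp2^{-j(1-1/a)},\qquad\max_{i\le j}N_i/i\asymp2^{j/a}/j .
\]
If $a<2$, then $\sum_{j\le J}N_jM_j\asymp N_JM_J\asymp\eps^{a-2}$. Part (a) follows from \eqref{eq:knap1} with $k=J$ and from \eqref{eq:knap2}.

If $a>2$ and $\kappa\le1$, let $k_0$ be the least positive integer with $2^{-k_0(1-1/a)}\le\kappa/\log(e/\kappa)$. Then $k_0\asymp\log(e/\kappa)$ and $k_02^{-k_0(1-1/a)}\asymp\kappa$. Apply \eqref{eq:knap1} with $k=\min(k_0,J)$. We have $kM_k\gtrsim\kappa$. The tail sum in \eqref{eq:knap1} is empty if $k=J$, and otherwise is $\lesssim N_kM_k\asymp\kappa N_k/k$. Hence
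\[
\Psi_J(\kappa)\asymp\kappa\,\frac{2^{k/a}}k\asymp\kappa\min\Bigl\{\frac{2^{J/a}}J,\ \frac{2^{k_0/a}}{k_0}\Bigr\}.
\]
Multiplying by $\eps^2$ gives part (b).
\end{proof}

\end{document}
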